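# A Quasi-Polynomial Approximation Scheme for Maximum Target Coverage with a Common Moving Distance Comparable to the Sensing Radius

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Maximum Target Coverage with Limited Mobility (MTCLM) problem, sensors in the plane move bounded distances to cover as many targets as possible. The best published guarantee is $1-1/e$. We ask whether the problem is easier for a fleet of identical sensors. Suppose that there are $n$ sensors and targets, that the positive moving distances take $k$ values, and that these values and the sensing radius lie within a factor $\kappa$ of one another. We give a deterministic $(1-\varepsilon)$-approximation algorithm that respects every moving distance exactly and runs in time $2^{(k\kappa\log n/\varepsilon)^{O(1)}}$ times a polynomial in the input length. This is quasi-polynomial when $k$, $\kappa$ and $1/\varepsilon$ are polylogarithmic. The dependence on $\kappa$ cannot be removed unless NP has quasi-polynomial algorithms: with one common distance that is polynomially larger than the sensing radius, approximation within $1-\gamma/\log^2 n$ is NP-hard for some constant $\gamma>0$.

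**Keywords:** approximation scheme; geometric separator; limited mobility; mobile sensors; target coverage

## 1. Introduction

Mobile sensors can repair the coverage of a wireless sensor network after deployment, but a battery pays for only a limited amount of travel. Liang, Shen and Chen [1] modelled this as the MTCLM problem. They proved it NP-hard and gave $(1-1/e)$-approximation algorithms.

Their model gives each sensor its own moving distance. In their experiments, however, all sensors share one distance $d$, which lies between half and three times the sensing radius $r$. We ask whether this case can be solved almost optimally, and whether a common distance alone is enough for that.

The usual method cuts the plane into small squares and enumerates the few sensors that each square needs. It fails here, because one small square may need all the sensors. For example, put the sensors on a circle, each with a target at distance $r+d$ radially outward. A solution must therefore be divided at arbitrarily fine scales, without promising any sensor to both parts.

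Our contributions are as follows.

1. We give a quasi-polynomial approximation scheme when the moving distances take polylogarithmically many values, each within a polylogarithmic factor of $r$ (Theorem 2). No sensor exceeds its distance. This includes the setting of the experiments in [1], which is therefore not APX-hard unless NP has quasi-polynomial algorithms.
2. We show, under the same complexity assumption, that a common distance alone does not allow this running time (Theorem 1).
3. We introduce a separator in the space of lines that divides the sensors and the targets at once (Lemma 3).

Section 2 discusses earlier work. Section 3 defines the problem and proves the lower bound. Section 4 presents the algorithm, and Section 5 discusses its limits.

## 2. Related Works

The ratio $1-1/e$ of [1] is the best published guarantee for MTCLM that we know of. It also follows from submodular maximization under a matroid constraint [2]. Approximation schemes are known for minimizing the total movement of sensors that start from a constant number of stations [3,4].

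Maximum coverage by a given number of unit disks has approximation schemes, whether the disks are placed freely [5] or chosen from a list [6]. Bhore, Chan and Manurangsi [7] recently beat $1-1/e$ for a wide class of budgeted geometric coverage problems. These results have a single global budget. They do not handle the requirement that the chosen positions be matched to distinct sensors able to reach them.

We borrow several ideas. Shifting is due to Hochbaum and Maass [8]. Guessing a separator recursively, with a small loss per level, follows [9,10]. Choosing a separator around a smallest heavy ball follows Har-Peled [11]. Our ladders adapt linear grouping [12], and Step 5 below is a weighted relative of the positive fraction Erdős–Szekeres theorem of Suk and Zeng [13]. Lemma 1 is a simple case of the subdivision layouts of Dujmović and Wood [14].

## 3. Preliminary and Problem Statement

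### 3.1. Network Model and Problem Definition

The network has a set $\mathcal S$ of $M$ sensors and a set $\mathcal T$ of $N$ targets. They are labelled points of the plane and may coincide. All input numbers are rational. Sensor $s$ *reaches* a point $x$ if $|s-x|\le d_s$. A sensor placed at $x$ *covers* target $t$ if $|x-t|\le r$.

**Definition 1** (MTCLM [1]). *Move each sensor to a point that it reaches, so as to maximize the number of covered targets.*

Table 1 lists the parameters.

**Table 1.** Notations.

| Symbol | Definition |
|---|---|
| $n$ | $M+N$ |
| $k$ | the number of distinct positive values of $d_s$ (we assume $k\ge1$) |
| $\kappa$ | the ratio of the largest to the smallest among $r$ and these values |
| OPT | the optimal number of covered targets |

### 3.2. Hardness of the Problem

We reduce from maximum independent set in cubic graphs, which is APX-hard [15]. A cubic graph on $n_0$ vertices has an independent set of size at least $n_0/4$. Hence, for some constant $\gamma_0>0$, it is NP-hard to find an independent set within $\gamma_0n_0$ of the optimum.

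An *incidence* of a graph with numbered vertices and edges is a pair $(i,j)$ such that vertex $i$ is an end of edge $j$. A *layer* is a set of incidences that can be listed with both coordinates strictly increasing.

**Lemma 1.** *Given a cubic graph $G$ on $n_0$ vertices, we can subdivide each edge an even number $O(\log n_0)$ of times, and number the resulting graph $G'$, so that its incidences split into $Y=O(\log n_0)$ layers.*

**Proof.** Name the vertices of $G$ by $B$-bit integers, with $B=O(\log n_0)$ odd. Replace each edge $e=\{a,b\}$, $a<b$, by a path $a,e_0,\dots,e_B,b$. Let $<_0$ sort the edges of $G$ by $a$. Obtain $<_t$ from $<_{t-1}$ by a stable sort on the $t$-th least significant bit of $b$. Then $<_B$ is sorted by $b$.

Number $G'$ block by block. The old vertices keep their order. The vertices $e_t$ and the edges $e_{t-1}e_t$ follow $<_t$, the edges $ae_0$ follow $<_0$, and the edges $e_Bb$ follow $<_B$.

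The incidences between a vertex block and an edge block that follow the same order form one layer. The incidences $(e_{t-1},e_{t-1}e_t)$ form two layers, one for each value of the bit. The incidences $(a,ae_0)$ form three layers, by taking the first, second and third such edge at each $a$. The same holds for $(b,e_Bb)$. ∎

**Theorem 1.** *For some constant $\gamma>0$, it is NP-hard to approximate MTCLM within $1-\gamma/\log^2n$, even when all sensors have the same moving distance $d$ and $r\le d\le n^9r$.*

**Proof.** Let $G'$ have $\nu$ edges, and hence at most $\nu$ vertices. We may assume that $\nu$ is large. Set $r=1$, $d=\nu^9$ and $\mu=\nu^{-4}$. A *pile* is a set of coincident targets.

*Edges.* For an incidence $c=(i,j)$ choose $x_c\in\{10j,10j+1\}$, using different values for the two incidences of edge $j$. Define an affine function $g_c$ of slope $-i$ as follows. The first function of layer $\ell$ has $g_c(0)=-40\nu^2\ell$. The functions of consecutive incidences $(i,j),(i',j')$ of a layer agree at $10j+5$.

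On $[0,11\nu]$, every function of layer $\ell$ satisfies $-11\nu^2\le g_c+40\nu^2\ell\le15\nu^2$. This bound handles different layers, and telescoping handles a single layer, in the inequality

$$g_c(x_{c'})\ge g_{c'}(x_{c'})+4\quad\text{for every }c'\ne c\text{ in the same or a later layer.}\tag{1}$$

For $c$ in layer $\ell$, put a pile of size $p_c=12(3Y+\ell)$ at $(x_c,\mu(g_c(x_c)+1))$. Its height is $o(1)$. For each edge $j$, put a pile of size 12 at $(10j+\frac12,1)$.

Let $\mathbf n_i$ be the unit vector in direction $(i\mu,1)$. For $c=(i,j)$, put a sensor $s_c$ at $(0,\mu g_c(0))+(d+1)\mathbf n_i$. The points that it can cover form a disk of radius $d+1$ that touches the line $y=\mu g_c(x)$ from above. For $|x|\le12\nu$, the lower boundary of this disk is within $O(\nu^2/d)=o(\mu)$ of the line. Thus $s_c$ can cover its own pile. By (1), every other incidence pile that it can cover has size at most $p_c-12$.

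In this range of $x$, the sensor cannot descend below height $1-o(1)$. So whenever it covers the pile of an incidence $c'$, it stands within $o(1)$ of $(x_{c'},1)$, and it covers exactly that pile and the pile of the edge of $c'$. No position covers two edge piles.

*Vertices.* For a vertex $i$ of degree $h\in\{2,3\}$, define the integer

$$w_i=\frac{\sum_{c\text{ at }i}p_c+12(h-1)}{h+1}.$$

Then $w_i\le36Y+6<p_c$ for every $c$. Let $o_i=(2d-10)\mathbf n_i$. For $h+1$ of the four coordinate directions $\mathbf e$, put a *near* pile at $o_i+0.9\mathbf e$ and a *far* pile at $o_i+2.8\mathbf e$, each of size $w_i$. These piles form the *gadget* of $i$, which has $\Gamma_i=2(h+1)w_i$ targets.

Add an extra sensor at $(d+5)\mathbf n_i$. It can cover only points $z$ with $\langle z,\mathbf n_i\rangle\ge4$, so it covers no incidence pile and no edge pile.

All $h+1$ sensors of $i$ reach every point within distance 10 of $o_i$. They cannot cover piles of another gadget $i'$. Indeed, for $\lambda\in\{d+1,d+5\}$,

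$$|o_{i'}-\lambda\mathbf n_i|^2=(2d-10-\lambda)^2+\lambda(2d-10)|\mathbf n_i-\mathbf n_{i'}|^2\ge(d-15)^2+d\nu/4>(d+10)^2 .$$

All these relations have slack $\Omega(\mu)$, so the coordinates can be rounded to rationals with error $\nu^{-5}$.

One sensor can cover all the near piles of a gadget, and $h+1$ sensors can cover the whole gadget. A sensor that covers a far pile covers at most one further pile. Hence, for $0\le f<h$, any $f+1$ sensors cover at most $h+1+f$ piles of the gadget.

*Value.* Call vertex $i$ *selected* if each of its sensors $s_c$ covers its own pile. We claim that the sensors of an unselected vertex cover at most

$$\Gamma_i=(h+1)w_i+\sum_{c\text{ at }i}p_c+12(h-1)$$

targets. Suppose that $f$ of its sensors $s_c$ cover piles of the gadget. Each of the others covers at most $p_c+12$ targets, and at most $p_c$ if it misses its own pile. This proves the claim for $f=0$. For $0<f<h$ the claim follows from $w_i<p_c$, and for $f=h$ it is immediate.

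Let $I$ be the set of selected vertices, and let $e(I)$ count the edges inside $I$. The sensors of $i\in I$ cover the piles of the edges at $i$ and at most $\Gamma_i-12(\deg i-1)$ other targets. So the schedule covers at most

$$\sum_i\Gamma_i+12\,(|I|-e(I))$$

targets. From $I$ we obtain an independent set of size at least $|I|-e(I)$. Conversely, every independent set $I$ gives a schedule attaining this bound.

Subdividing an edge twice raises the independence number by exactly one, and independent sets can be pulled back with the same additive error [16]. Finally, $\nu\le n=O(n_0\log^2n_0)$. A $(1-\gamma/\log^2n)$-approximation therefore gives an independent set of $G$ with additive error $O(\gamma n_0)$, which is below $\gamma_0n_0$ for small $\gamma$. ∎

## 4. Algorithms

### 4.1. Pretreatment

Delete the sensors with $d_s=0$ and the targets that they cover. Rescale so that $r$ and all moving distances lie in $[2,2\kappa]$.

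Let $h=\lceil4/\varepsilon\rceil$. Consider the $h$ grids of half-open squares of side $4\kappa h$ obtained by diagonal shifts through multiples of $4\kappa$. Charge each target covered by an optimal schedule to one sensor covering it. This sensor starts within $4\kappa$ of the target, so at most two of the grids separate them. Some grid therefore loses at most $(\varepsilon/2)\,\mathrm{OPT}$ when its squares are solved independently.

We try every grid. It remains to find a $(1-\varepsilon/2)$-approximation when all targets and all reachable points lie in a disk $Z$ of integer radius $D=O(\kappa/\varepsilon)$.

Draw the circle of radius $r$ about each target and the circle of radius $d_s$ about each sensor. The *sites* are the centres and the intersection points of distinct circles that lie in $Z$. A nonempty intersection of the corresponding disks is either one of those disks or has a boundary point on two distinct circles. So we may restrict the sensors to the $O(n^2)$ sites.

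Order the sensors, the targets or the sites by a linear function, breaking ties by label. A *cut* is an initial or final segment of such an order. In particular, every open or closed half-plane defines a cut. A *basic set* is an intersection of at most eight cuts. A basic set of sensors may also be restricted to one moving distance.

There are $n^{O(1)}$ basic sets. They can be listed in polynomial time, since all tests involve algebraic numbers of bounded degree.

### 4.2. Subproblems and Splits

A *pool* is a pair $\pi=(F_\pi,\Omega_\pi)$ of one of two kinds:

- $F_\pi$ is a basic set of sensors, and $\Omega_\pi$ consists of the sites reached by all of them.
- $\Omega_\pi$ is a basic set of sites, and $F_\pi$ consists of the sensors that reach all of them.

There are $n^{O(1)}$ pools. Pools let one part of the recursion use sensors that physically belong to another part.

A *subproblem* is a tuple $(S,T,a,b)$, where $S\subseteq\mathcal S$, $T\subseteq\mathcal T$, and each pool $\pi$ has $a(\pi)$ *tokens* and $b(\pi)$ *reservations*. A *placement* is a site together with a *carrier*. The carrier is either a sensor of $S$ that reaches the site, in which case the placement is *direct*, or a token of a pool $\pi$ whose set $\Omega_\pi$ contains the site.

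A *solution* consists of placements and, for each $\pi$, a set of exactly $b(\pi)$ reserved sensors in $F_\pi\cap S$. No token or sensor is used twice. Its *value* is the number of targets of $T$ covered by the placements. The original problem is $(\mathcal S,\mathcal T,0,0)$.

A *split of size $L$* produces two child subproblems by four choices:

1. Choose integers $0\le c(\pi)\le M$, nonzero for at most $L$ pools, and replace $(a,b)$ by $(a+c,b+c)$.
2. *Fix* at most $L$ placements with distinct carriers. Delete these carriers, and delete the $W_0$ targets of $T$ that they cover.
3. Choose a union of at most $L$ basic sets of sensors, and one of targets. The remaining sensors and targets in these unions go to the first child, and the others go to the second.
4. Divide the remaining tokens and the reservations of each pool between the children.

**Lemma 2.** *Solutions of the children with values $W_1,W_2$ can be merged into a solution of the parent with value at least $W_0+W_1+W_2$.*

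**Proof.** Together with the fixed placements, they form a solution of $(S,T,a+c,b+c)$. For each $\pi$, release $c(\pi)$ reserved sensors and let them replace up to $c(\pi)$ tokens in use. This is allowed because each of them reaches all of $\Omega_\pi$. ∎

The next lemma, proved in Section 4.4, shows that a good split always exists.

**Lemma 3.** *Let $1/\delta\ge6$ be an integer. There is a computable $L=(kD\log n/\delta)^{O(1)}$ with the following property. If a subproblem has a solution with $m$ placements and value $W$, then it has a split of size $L$ whose children have solutions with at most $249m/250$ placements each, and with values satisfying*

$$W_0+W_1+W_2\ge(1-6\delta)W .$$

### 4.3. Recursive Algorithm

Set $H=\lceil250\ln n\rceil+1$ and $\delta=1/\lceil12H/\varepsilon\rceil$. We call Algorithm 1 on $(\mathcal S,\mathcal T,0,0)$ with depth $H$.

**Algorithm 1:** MTCLM_SPLIT($I,h$).

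```
Input: subproblem I, depth h.
Output: a solution of I, or "infeasible".
1: if h = 0 then
2:    try to meet the reservations by bipartite matching;
3:    return the resulting solution without placements, or "infeasible";
4: end if
5: for each split of I of size L do
6:    call MTCLM_SPLIT on both children with depth h-1;
7:    if both calls succeed, merge their solutions by Lemma 2;
8: end for
9: return the best merged solution, or "infeasible" if there is none;
```

**Theorem 2.** *For every planar MTCLM instance and every $\varepsilon\in(0,1)$, the pretreatment and Algorithm 1 compute a schedule that respects all moving distances and covers at least $(1-\varepsilon)\mathrm{OPT}$ targets. The running time is $2^{(k\kappa\log n/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

**Proof.** Suppose that $I$ has a solution of value $W$ with fewer than $(250/249)^h$ placements. We claim that the call with depth $h$ returns value at least $(1-6\delta)^hW$. For $h=0$, that solution has no placements and $W=0$. The induction step follows from Lemmas 2 and 3. Since $M<(250/249)^H$ and $(1-6\delta)^H\ge1-\varepsilon/2$, we obtain the ratio required in Section 4.1.

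In every call, at most $HL$ pools have tokens or reservations, and each count is at most $HM$. Hence a call tries $n^{O(HL)}$ splits, and there are $n^{O(H^2L)}$ calls in total. ∎

### 4.4. Existence of a Good Split

We now prove Lemma 3. The algorithm enumerates all splits, so none of the objects in this proof has to be computed.

The idea is to label the sensor-to-site and site-to-target segments as inner or outer, according to the lines through them. Where an inner segment meets an outer one, the two are transversal. Transversality gives monotone orders, and these orders let us separate the two parts with few basic sets.

Put

$$K=\frac2\delta,\qquad \Lambda=\lfloor\log_2n\rfloor+1,\qquad \Pi=8D\Big(1+\frac{480D^2}{\delta}\Big)^3,$$

$$J=\frac{16\Lambda^2K^2k\Pi}{\delta},\qquad \theta=\frac{\delta}{8k\Pi\Lambda K(J+1)^2}.$$

We modify the given solution while building the split. Some placements will be fixed and some discarded, and the rest are called *active*. We may assume that $W>0$ and that the placements have distinct sites. We identify a placement with its site.

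**Step 1: Weights and ladders.** Cover $Z$ by $O(D^2)$ squares of diameter 1. Fix one placement in each square that contains one. Since $r\ge2$, these placements cover every target within distance 1 of any placement.

Each other covered target of $T$ is *owned* by a nearest placement of the given solution, with ties broken arbitrarily. The owner covers the target and is at distance more than 1 from it. The *weight* of a placement is the number of targets that it owns. Owners and weights never change.

Discard the active placements of weight zero, and fix those of weight above $\theta W$. The remaining weights fall into $\Lambda$ *classes* $[2^i,2^{i+1})$.

Suppose that an active placement $x$ is carried by a sensor $s$ with $|s-x|\le1$. Every sensor in the square of $s$ reaches $x$. For the pool $\pi$ generated by those sensors, increase $c(\pi)$ by one, reserve $s$, and let the new token carry $x$. This uses $O(D^2)$ pools and loses nothing.

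A *ladder* consists of disjoint nonempty groups $G_1,\dots,G_K$ of direct active placements such that:

- all groups have the same size $g$, and all weights are in one class;
- for each $j<K$, some pool $\pi_j$ has the sites of $G_j$ in $\Omega_{\pi_j}$ and the carriers of $G_{j+1}$ in $F_{\pi_j}$.

To *convert* a ladder, do the following for each $j<K$: increase $c(\pi_j)$ by $g$, reserve the former carriers of $G_{j+1}$, and let the new tokens carry $G_j$. Then discard $G_K$. This loses at most a fraction $2/K=\delta$ of the weight of the ladder.

Convert ladders of weight at least $\theta W$ as long as one exists. The converted ladders are disjoint, so this uses at most $K/\theta$ pools and loses at most $\delta W$. From now on the set of direct active placements only shrinks, and therefore

$$\text{every ladder has weight less than }\theta W.\tag{2}$$

**Step 2: A separator in the space of lines.** Join each active placement to each target that it owns by a *target link* of weight 1. Join each direct active placement to its carrier by a *movement link* with the weight of the placement. Every link is longer than 1, and the total weight of the links is at most $2W$.

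For a line $\ell$ meeting $Z$, let $f_\ell$ be a signed distance function of $\ell$. Define a metric on these lines by

$$\rho(\ell,\ell')=\min_{\pm}\ \max_{z\in Z}|f_\ell(z)\pm f_{\ell'}(z)|\ \le\ 4D .$$

It has two properties.

(L1) *A ball of radius $R$ contains at most $(1+2R/\eta)^3$ lines at pairwise distance at least $\eta$.* This is the volume bound in the three-dimensional normed space of affine functions.

(L2) *If $\ell'$ passes through two points of $Z$ that are at least 1 apart and both within $\xi$ of $\ell$, then $\rho(\ell,\ell')\le7D\xi$.* Indeed, the angle between the lines has sine at most $2\xi$, so suitable unit normals differ by at most $2\sqrt2\,\xi$. Thus $\rho\le\xi+2D\cdot2\sqrt2\,\xi$.

Let $m'\le m$ be the number of active placements. If $m'\le500(D+1)$, fix them all and give everything that remains to the second child. This proves the lemma in that case, so assume $m'>500(D+1)$.

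For each active placement, choose one of its target links and call its line the placement's *own line*. Own lines are counted with multiplicity. Let $R$ be the least radius for which a closed ball about some own line $\ell^*$ contains at least $m'/250$ own lines.

We have $R>0$. To see this, note that the open segment of length 2 leaving a placement towards an owned target contains no placement, since its points are nearer to that target. So at most $2(D+1)$ placements share an own line.

By (L1), the own lines within $2R$ of $\ell^*$ are covered by at most 125 open balls of radius $R$ about own lines. By the minimality of $R$, there are at most $m'/2$ such own lines.

Divide $(R,2R]$ into $1/\delta$ half-open intervals of length $\delta R$. Choose one such that the links whose lines have distance from $\ell^*$ in this interval weigh at most $2\delta W$. Delete these links. Give up the targets of the deleted target links, and discard the placements of the deleted movement links. Also discard the active placements with no target link left. The loss is at most $2\delta W$.

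Call a remaining link and its line *inner* if the distance from $\ell^*$ lies below the chosen interval, and *outer* if it lies above. Inner and outer lines are more than $\delta R$ apart.

**Step 3: Planks.** Let $\eta=\delta R/(120D^2)\le1/30$. Choose a maximal set of inner lines at pairwise distance at least $\eta$, and call them *axes*.

For each axis, take Cartesian coordinates $(u,v)$ in which the axis is $u=0$ and $Z$ lies in $|v|\le D$. Cut the rectangle $|u|\le\eta$, $|v|\le D$ into $8D$ closed *planks* of height $1/4$. By (L1), there are at most $\Pi$ planks in all.

Relative to a plank $Q$, a point $y\in Z$ may lie on one of four *sides*:

- It is *left* if $u(y)<-17D\eta$, and *right* if $u(y)>17D\eta$. These are the *lateral* sides.
- It is *below* if $|u(y)|\le\eta$ and it is at least $1/2$ lower than all of $Q$. *Above* is defined symmetrically. These are the *axial* sides.

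(P1) *Each end of an inner link lies in some plank that has the other end on an axial side.* Both ends are within $\eta$ of some axis, so their $v$-coordinates differ by more than $\sqrt{1-4\eta^2}>3/4$.

(P2) *If a plank contains one end of an outer link, then the other end is on a lateral side.* Otherwise (L2) would put the line of the link within $119D^2\eta<\delta R$ of an axis.

Use the coordinates $p=8\eta u+v$ and $q=8\eta u-v$ on $Q$. For $z,z'\in Q\cap Z$, let $\Delta p=p(z')-p(z)$ and $\Delta q=q(z')-q(z)$. For each side $\sigma$, write $z\preceq_\sigma z'$ when the following signs hold.

| $\sigma$ | right | left | above | below |
|---|---|---|---|---|
| $\Delta p$ | $\ge0$ | $\le0$ | $\ge0$ | $\le0$ |
| $\Delta q$ | $\ge0$ | $\le0$ | $\le0$ | $\ge0$ |

Any two points are comparable in both lateral orders or in both axial orders.

(P3) *If $y$ is on side $\sigma$, $z\preceq_\sigma z'$ and $z\ne z'$, then $|z'-y|<|z-y|$.* To prove this, let $(\alpha,\beta)$ be the $(u,v)$-coordinates of the vector $(z+z')/2-y$. Then

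$$|z'-y|^2-|z-y|^2=\Big(\frac{\alpha}{8\eta}+\beta\Big)\Delta p+\Big(\frac{\alpha}{8\eta}-\beta\Big)\Delta q .$$

For lateral $y$ we have $|\alpha|/(8\eta)>2D\ge|\beta|$. For axial $y$ we have $|\alpha|/(8\eta)\le1/4$ and $|\beta|\ge1/2$. In each of the four cases, the coefficients are nonzero and have signs opposite to those in the table.

**Step 4: Labelling the placements.** Let $X(Q,\sigma)$ be the set of active placements in $Q$ that own a target on side $\sigma$. By (P3) and the choice of owners, no two of them are comparable under $\preceq_\sigma$. Hence they form a chain under $\preceq_\tau$ whenever $\tau$ is *perpendicular* to $\sigma$, meaning that one of the two sides is axial and the other is lateral. In particular, $|X(Q,\sigma)\cap X(Q,\tau)|\le1$ for perpendicular sides.

By (P1) and (P2), a placement with both an inner and an outer target link lies in such an intersection. There are at most $4\Pi$ of these placements, and we fix them. Label every other active placement *inner* or *outer* according to its target links.

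Call a direct active placement *bent* if its movement link has the opposite label. By (P1) and (P2), it lies in some $X(Q,\sigma)$ and has its carrier on a side $\tau$ perpendicular to $\sigma$.

Fix $Q$, $\sigma$, $\tau$ and a weight class. List the corresponding bent placements so that $x_h\preceq_\tau\dots\preceq_\tau x_1$, and put $g=\lfloor h/K\rfloor$. If $g\ge1$, divide the first $Kg$ of them into consecutive groups $G_1,\dots,G_K$ of size $g$.

The sites $z\in Q$ with $x_{jg}\preceq_\tau z$ form a basic set containing $G_j$. By (P3), every carrier of $G_{j+1}$ reaches this whole set. So the groups form a ladder. By (2), the listed placements, including the fewer than $K$ left over, weigh at most $K\theta W$.

Discard all bent placements. The loss is at most $8\Pi\Lambda K\theta W\le\delta W$.

**Step 5: Dividing the sensors.** Each sensor that carries an active placement inherits its weight and label. Its movement link now has the same label. By (P1), give each inner sensor a *home* plank that contains it and has its site on an axial side. By (P2), the site of an outer sensor is on a lateral side of every plank containing that sensor.

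For a plank $Q$ and a moving distance $d$, consider the sensors in $Q$ with $d_s=d$. Call such a sensor a *member* if it is outer, or if it is inner with home $Q$.

Sort these sensors by $p$, breaking ties by label. Cut the order into at most $J+1$ *columns*, each with member weight at most $2W/J$. This is possible because every weight is at most $\theta W\le W/J$. Form *rows* from $q$ in the same way. Each resulting *cell* is a basic set. Call a cell *contested* if its inner members and its outer members each weigh at least $2\Lambda\theta W$.

Suppose that $2\Lambda K$ contested cells have strictly increasing rows and columns. In each of them, some lateral side $\tau$ for the site and some weight class account for outer members of weight at least $\theta W$. The same side and class occur in $K$ of the cells. Number these cells $C_1,\dots,C_K$ in increasing $\preceq_\tau$ order.

Trim the $K$ corresponding sets of placements to the size of the smallest, obtaining $G_1,\dots,G_K$. The smallest set is untouched, so the total weight is at least $\theta W$. By (P3), every sensor in $C_{j+1}$ is at least as close to a site of $G_j$ as the carrier of that site is. It has the same moving distance, so it reaches the site. The pools generated by $C_2,\dots,C_K$ therefore make these groups a ladder, contrary to (2).

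The same argument, with inner members and axial sides, excludes $2\Lambda K$ contested cells with increasing columns and decreasing rows.

The Erdős–Szekeres theorem [17] states that more than $(t-1)^2$ distinct numbers contain a monotone subsequence of length $t$. Hence a maximal set of contested cells in distinct rows and columns has at most $(2\Lambda K)^2$ elements. Its rows and columns contain every contested cell. So the members of contested cells weigh at most

$$16\Lambda^2K^2W/J=\delta W/(k\Pi).$$

Discard their placements. In every other cell, discard the placements of the members with the lighter label. These weigh at most $(J+1)^2\cdot2\Lambda\theta W\le\delta W/(k\Pi)$.

Do this simultaneously for all pairs $(Q,d)$, at a total loss of at most $2\delta W$. Let $S_1$ be the union of the cells that still have an inner member. It contains every remaining inner sensor and no remaining outer sensor.

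**Step 6: Dividing the targets.** Fix a plank $Q$. Let $U_\sigma$ be the set of targets in $Q$ covered by some active placement on side $\sigma$. Here we use only inner placements for axial $\sigma$, and only outer placements for lateral $\sigma$. By (P3), $U_\sigma$ is upward closed under $\preceq_\sigma$ among the targets in $Q$.

For axial $\sigma$ and lateral $\tau$, some half-plane $A_{\sigma\tau}$ contains $U_\sigma\setminus U_\tau$ and misses $U_\tau\setminus U_\sigma$. By symmetry, it suffices to check this when $\sigma$ is above and $\tau$ is right. Take $t\in U_\sigma\setminus U_\tau$ and $t'\in U_\tau\setminus U_\sigma$. If $q(t')\le q(t)$, then $t\preceq_\sigma t'$ or $t'\preceq_\tau t$, and either contradicts upward closure. Thus $q(t)<q(t')$ for all such pairs, and a threshold on $q$ separates the two sets.

Let $T_1$ be the set of targets in the union of the regions

$$Q\cap A_{\sigma,\mathrm{left}}\cap A_{\sigma,\mathrm{right}}$$

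over all planks $Q$ and axial sides $\sigma$. This is a union of at most $2\Pi$ basic sets.

Consider a target $t$ with a remaining link to an active placement. We claim that $t$ is covered by an inner placement if $t\in T_1$, and by an outer placement otherwise. Its owner does this except in two cases.

- The link is outer and $t\in T_1$, through some $(Q,\sigma)$. By (P2), $t\in U_\tau$ for a lateral side $\tau$. Since $t\in A_{\sigma\tau}$, we have $t\in U_\sigma$.
- The link is inner and $t\notin T_1$. By (P1), $t\in U_\sigma$ for some plank and some axial side $\sigma$. Then $t\notin A_{\sigma\tau}$ for some lateral side $\tau$, so $t\in U_\tau$.

**Step 7: The split.** Use the numbers $c(\pi)$, the fixed placements, and the sets $S_1$ and $T_1$ constructed above. Give the inner placements and their tokens to the first child. Give the outer placements and all other remaining tokens to the second. Count each reservation in the child that receives the reserved sensor. By Step 5, this gives a solution of each child.

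An inner placement has its own line within $2R$ of $\ell^*$, so there are at most $m'/2$ of them. An outer placement has its own line farther than $R$ from $\ell^*$, so there are at most $249m'/250$ of them.

Steps 1, 2, 4 and 5 lose at most $6\delta W$ targets in total. By Step 6, each other originally covered target is covered by a fixed placement or within the child that receives it.

The split uses $O(D^2+K/\theta)$ pools, $O(D^2+1/\theta+\Pi)$ fixed placements, and $O(k\Pi(J+1)^2)$ basic sets. All these bounds are polynomial in $kD\log n/\delta$. This proves Lemma 3. ∎

## 5. Discussion

For identical sensors with $d/r$ and $r/d$ at most polylogarithmic, Theorem 2 reaches accuracy $1-\gamma/\log^2n$ in quasi-polynomial time. By Theorem 1, the same accuracy is NP-hard once $d/r$ may be polynomial in $n$. The two features of the experiments in [1] enter the proof separately. The bounded ratio limits the number of planks, and equality of distances is needed only in Step 5, where one sensor replaces another.

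The exponent in the running time is large, so the result concerns approximability and we report no simulations. We have not obtained a polynomial-time scheme. The running time also ceases to be quasi-polynomial when $r/d$ grows faster than every power of $\log n$, and we have no lower bound for that case.
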